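\documentclass[12pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Inference after testing exogeneity in the functional linear regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of exogeneity is usually run in order to choose between least squares and instrumental variables. We determine what this choice can achieve in the functional linear regression model with polynomially decaying spectra. Confidence balls that are valid under endogeneity can shrink at the least squares rate under exogeneity if and only if the canonical correlations of regressor and instrument decay no faster than $k^{-1/4}$. More generally, we find the optimal order of the radius for every size of the endogeneity, and a single ball with data-driven regularization that attains it. Its coverage holds in finite samples, under fourth moment bounds and for arbitrarily weak instruments. For estimation there is no such threshold: whenever the least squares and instrumental variable rates differ, a pretest estimator attains the minimax risks of both models at once, constants included. We also derive the minimax separation rate for testing exogeneity. All results are proved both with and without second-order stationarity.
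\end{abstract}

\noindent Keywords and Phrases: adaptation, endogeneity, functional data, Hausman pretest, honest confidence sets, minimax theory, weak instruments

\section{Introduction}

Protection against endogeneity costs more in functional linear regression than in multiple linear regression. With finitely many regressors, passing from least squares to an instrumental variable (IV) estimator multiplies the variance by a constant. With a functional regressor, it changes the rate of convergence. Suppose that the slope function $\beta$ has Sobolev smoothness $s$, that the covariance operator of the regressor has eigenvalues of order $k^{-p}$, and that the covariance operator of the optimal linear instrument has eigenvalues of order $k^{-l}$, where $l\ge p$. Then the minimax $L_2$-error is of order $n^{-s/(2s+p+1)}$ under exogeneity \cite{CJ10}, and of order $n^{-s/(2s+l+1)}$ in the stationary IV model \cite{Joh16}. IV estimators without stationarity are studied in \cite{FV15,SS21}.

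There is therefore much to gain from knowing that the regressor is exogenous. Dorn, Birke and Jentsch \cite{DBJ} gave the first test of this hypothesis in the functional model, a modification of the test of Hausman \cite{Hau78}. For a jointly stationary regressor and instrument, they study its limiting distribution, its consistency and its bootstrap versions. Tests of exogeneity in nonparametric regression can be found in \cite{BH07,SY26}.

These results do not say what may be done after the test has accepted. With finitely many regressors, the answers are discouraging. A test that follows a Hausman pretest can have asymptotic size one \cite{Gug10}, and efficiency under exogeneity has to be traded against worst-case risk \cite{AKS23}. For inference at a point, the functional model is no better, as the two-point argument of Low \cite{Low97} shows.

\begin{prop}\label{point}
The model $\cP$ defined in Section \ref{se:model} contains an exogenous law $P_0$ with the following property. Let $x\in[0,1]$, and let the intervals $I_n$ cover $\beta(x)$ with probability at least $1-\gamma$ under every law in $\cP$. If $d_n=o(n^{-(s-1/2)/(2s+l)})$, then
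\[\liminf_{n\to\infty}P_0(|I_n|>d_n)\ge1-2\gamma .\]
\end{prop}

If exogeneity is known, the pointwise rate is $n^{-(s-1/2)/(2s+p)}$ \cite{JS13}. So for $l>p$ no pretest can justify an interval of the least squares length.

We show that the situation is different for the slope function as a whole. Call a confidence set \emph{honest} if it keeps its level uniformly over exogenous and endogenous laws.
\begin{enumerate}
\item An honest ball can have the least squares radius under exogeneity if and only if $l-p\le1/2$. We determine the optimal radius on both sides of this threshold and for every size of the endogeneity (Theorem \ref{main} and Corollary \ref{threshold}).
\item For every $l>p$, a pretest estimator attains the exact minimax risks of the exogenous and the endogenous model simultaneously (Theorem \ref{pretest}).
\item The minimax separation rate for the testing problem of \cite{DBJ} is $n^{-s/(2s+l+1/2)}$ under stationarity. Without stationarity it can be polynomially slower, and we determine it in that case as well (Theorem \ref{test}).
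\end{enumerate}

Several of the tools are known. The principle that the radius of an honest ball is an estimation rate plus a testing rate comes from adaptation to unknown smoothness \cite{RV06,CL06,BN13}, and we estimate the loss by a U-statistic on independent data as Robins and van der Vaart \cite{RV06} do. In nonparametric IV regression, Breunig and Chen \cite{BC24} use such a statistic to test parametric and shape restrictions. They obtain the analogue of the stationary rate in item 3, and confidence sets for restricted functions by inversion. Honest bands in ill-posed models are due to Babii \cite{Bab20}, and tests of a given slope function that are robust to weak functional instruments to Seo \cite{Seo26}. Confidence sets that combine biased and unbiased estimators of a Euclidean parameter are studied in \cite{LBD26,Aux26}. To our knowledge, the limits of adaptation to exogeneity have not been determined in a functional or nonparametric model. The main technical difficulty is the unknown first stage. It has to be learned and validated from the data in the upper bound, and it has to be randomized in the lower bound.

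Section \ref{se:model} introduces the model and a Hausman-type statistic that bounds the error of an arbitrary estimator. Section \ref{se:conf} contains the results on confidence sets, and Section \ref{se:pre} those on estimation and testing. The analysis of the first stage and all lower bounds, including Proposition \ref{point}, are in the Appendix.

\section{Model and test statistic}\label{se:model}

Let $H=L_2([0,1])$ with the real Fourier basis $\phi_1=1$, $\phi_{2j}=\sqrt2\cos(2\pi j\,\cdot)$, $\phi_{2j+1}=\sqrt2\sin(2\pi j\,\cdot)$. Let $\Pi_K$ be the projection onto $H_K=\operatorname{span}(\phi_1,\ldots,\phi_K)$, and let $\omega_k$ be the smallest odd integer with $\omega_k\ge k$. For fixed $s>1/2$ and $R>0$, put
\[\|h\|_t^2=\sum_{k\ge1}\omega_k^{2t}\ip{h}{\phi_k}^2\quad(t\in\mathbb R),\qquad \cW=\{h\in H:\|h\|_s\le R\}.\]
We observe $n$ independent copies of $(Y,X,W)$, where
\begin{equation}\label{eq:model}
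Y=\ip{\beta}{X}+U,\qquad \E[UW]=0,\qquad\beta\in\cW .
\end{equation}
The regressor $X$ and the instrument $W$ take values in $H$, and all variables are centered. The hypothesis of exogeneity is $H_0:\E[UX]=0$. We write $\Gamma_X$ and $\Gamma_W$ for the covariance operators, and $\Gamma h=\E[\ip hX W]$ for the cross-covariance operator.

\begin{Assumption}\label{ass:mom}
For a known $\eta\ge1$, we have $\E U^4\le\eta$, $\E\|X\|^2\le\eta$, $\E\|W\|^2<\infty$, and $\E\ip fZ^4\le\eta(\E\ip fZ^2)^2$ for all $f\in H$ and $Z\in\{X,W\}$.
\end{Assumption}

Let $\cQ$ be the class of all specifications of $\beta$ and the law of $(X,W,U)$ that satisfy \eqref{eq:model} and Assumption \ref{ass:mom}. In $\cQ$, the errors may be heteroscedastic, the instrument may be irrelevant and $\beta$ need not be identified. Our confidence sets are valid on all of $\cQ$. The next assumption is needed only to describe their size.

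\begin{Assumption}\label{ass:link}
Let $p,q>1$, $l\ge\max(p,q)$ and $\tau\ge1$.
\begin{enumerate}
\item[(i)] $\Gamma=\Gamma_WA$ for an operator $A$ with $\|A\|\le\tau$.
\item[(ii)] With $\Lambda=A^*\Gamma_WA$, the ratios $\ip{\Gamma_Xh}{h}/\|h\|_{-p/2}^2$ and $\ip{\Lambda h}{h}/\|h\|_{-l/2}^2$ lie in $[1/\tau,\tau]$ for all $h\ne0$.
\item[(iii)] The $j$-th largest eigenvalue of $\Gamma_W$ is at most $\tau j^{-q}$.
\item[(iv)] $\E\ip fZ^8\le\tau(\E\ip fZ^2)^4$ for all $f\in H$ and $Z\in\{X,W\}$.
\end{enumerate}
\end{Assumption}

Part (i) says that the optimal linear instrument $A^*W$ is well defined, as is also assumed in \cite{DBJ,Joh16}. Its covariance operator is $\Lambda$. Part (ii) is a link condition of the type used in \cite{CJ10}. By the min-max principle, it implies that the $k$-th canonical correlation of $X$ and $W$ is of order $k^{-(l-p)/2}$. No eigenfunctions are assumed to be known, and the operators need not commute.

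We treat two models at once. The letter $\cP$ stands for either of the following classes, and each comes with an index $\kappa$.
\begin{description}
\item[General model.] All elements of $\cQ$ that satisfy Assumption \ref{ass:link}. Here $\kappa=l/q$.
\item[Stationary model.] Those elements of the general model for which $(X,W)$ is second-order stationary on the circle. This is the case, considered in \cite{DBJ,Joh16}, in which the complex exponentials diagonalize the operators. Here $\kappa=1$.
\end{description}
Roughly, the first $K$ coordinates of $X$ are predicted by $K^\kappa$ directions of $W$. We assume $\eta\ge\max\{12,p/(p-1)\}$ and $\tau\ge105\cdot3^l$, so that $\cP$ contains the Gaussian laws used for the lower bounds.

The size of the endogeneity is measured by the asymptotic bias $b$ of least squares. For $0\le\varepsilon<\infty$, let
\[\cP_\varepsilon=\{P\in\cP:\ \E[UX]=\Gamma_Xb\text{ for some }b\in\cW\text{ with }\|b\|\le\varepsilon\},\]
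and let $\cP_\infty=\cP$. Thus $\cP_0$ is the null hypothesis, while $\cP_\infty$ places no restriction on $\E[UX]$. Finally, put
\[e(u)=2s+l+u+\tfrac12(\kappa-2s-p-u)_+\]
and
\begin{equation}\label{eq:rates}
r_n^{LS}=n^{-s/(2s+p+1)},\qquad r_n^{IV}=n^{-s/e(1)},\qquad\rho_n=n^{-s/e(1/2)}.
\end{equation}
Since $e(1)\ge e(1/2)+1/4$, the rate $\rho_n$ is polynomially faster than $r_n^{IV}$. Throughout, $O_P$ and $o_P$ are uniform over the class under consideration, and $c,C$ denote positive constants that depend only on $s,R,\eta,p,q,l,\tau$.

\medskip
Let $\tilde\beta\in\cW$ be any estimator. We construct an upper confidence bound for $\|\tilde\beta-\beta\|$ from five blocks of $m\ge2$ observations that are independent of $\tilde\beta$. A superscript $(j)$ marks an empirical second moment operator computed from block $j$.

Blocks 1--3 provide approximate left inverses of $\Gamma$, in the manner of split-sample IV \cite{AK95}. For $K\in\{1,3,7,15,\ldots\}$ with $K\le m$, and $\alpha\in\{1,\frac12,\frac14,\ldots\}$ with $\alpha\ge1/m$, let
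\begin{equation}\label{eq:G}
B=(\Gamma_W^{(1)}+\alpha)^{-1},\qquad F=\Pi_K(\Gamma^{(2)})^*B,\qquad G=\big(F\Gamma^{(3)}|_{H_K}\big)^{-1}F,
\end{equation}
with $G=0$ if the inverse does not exist. Let $\mathcal G$ be the list of these operators, of those obtained in the same way with $\Pi_KW$ in place of $W$, and of the zero operator. It has $N\asymp\log^2m$ entries. For $G\in\mathcal G$, write
\[V_G=G\Gamma_WG^*,\qquad\Delta_G=I-G\Gamma .\]

Block 4 checks the quality of each $G$. Let $\delta=1/(4+\log m)$ and $\hat\Delta_G=I-G\Gamma^{(4)}$. With sums over block 4, put
\begin{gather*}
\hat v_{1,G}=\frac1m\sum_i\|GW_i\|^2,\qquad
\hat v_{2,G}^2=\frac1{m(m-1)}\sum_{i\ne j}\ip{GW_i}{GW_j}^2,\\
\hat{\mathfrak B}_G^2=\sup_{\|h\|_s\le2R}\big(\|\hat\Delta_Gh\|^2-\delta^2\|h\|^2\big).
\end{gather*}
Fix $\gamma\in(0,1)$ and call $G$ \emph{admissible} if $\hat v_{1,G}\le\gamma\delta^2m/(8N\eta^2)$. The zero operator is always admissible. Let $\hat G$ minimize
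\[\pen(G)=\hat{\mathfrak B}_G+\Big(\frac{48c_0\hat v_{2,G}}{\gamma m}\Big)^{1/2},\qquad c_0=\eta(1+2R\sqrt\eta)^2,\]
among the admissible operators.

Block 5 gives the statistic
\begin{equation}\label{eq:T}
T=\frac1{m(m-1)}\sum_{i\ne j}\ip{D_i}{D_j},\qquad D_i=(Y_i-\ip{\tilde\beta}{X_i})\,\hat GW_i .
\end{equation}
The mean of the $D_i$ is an IV estimator of $\beta-\tilde\beta$. So if $\tilde\beta$ is a least squares estimator, $T$ is a squared Hausman distance with the diagonal terms removed. We define
\[\hat R_\gamma(\tilde\beta)=\frac{\sqrt{T_+}+\pen(\hat G)}{1-2\delta}\]
if $m\ge48N\eta^2/\gamma$, and $\hat R_\gamma(\tilde\beta)=2R$ otherwise.

\begin{theo}\label{loss}
Let $\tilde\beta\in\cW$ be independent of the five blocks.
\begin{enumerate}
\item[(a)] For all $m\ge2$ and $P\in\cQ$, we have $P\big(\|\tilde\beta-\beta\|\le\hat R_\gamma(\tilde\beta)\big)\ge1-\gamma$.
\item[(b)] As $m\to\infty$, uniformly in $P\in\cP$, in $\tilde\beta$ and in $\gamma\ge N^{-2}$,
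\[\hat R_\gamma(\tilde\beta)=(1+o_P(1))\,\|\tilde\beta-\beta\|+O_P(\rho_m/\sqrt\gamma).\]
\end{enumerate}
\end{theo}

\begin{proof}
We condition on $\tilde\beta$ and put $h=\beta-\tilde\beta$, so that $\|h\|\le\|h\|_s\le2R$. We may assume $m\ge48N\eta^2/\gamma$.

(a) Condition on blocks 1--3, and let $Z,Z'$ be independent copies of $GW$. The statistics $\hat v_{1,G}$ and $\hat v_{2,G}^2$ are unbiased for $\tr V_G$ and $\|V_G\|_{HS}^2$. By \eqref{eq:four},
\[\E\|Z\|^4\le\eta(\tr V_G)^2,\qquad\E\ip Z{Z'}^4\le\eta\,\E\|V_G^{1/2}Z'\|^4\le\eta^2\|V_G\|_{HS}^4 .\]
The variance of a U-statistic of order two is at most $2/m$ times the variance of its kernel. By Chebyshev's inequality, outside an event of probability at most $12N\eta^2/m\le\gamma/4$,
\begin{equation}\label{eq:ev1}
\tr V_G\le2\hat v_{1,G}\quad\text{and}\quad\|V_G\|_{HS}\le2\hat v_{2,G}\qquad\text{for all }G\in\mathcal G .
\end{equation}
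Next, \eqref{eq:hs} gives $\E\|(\hat\Delta_G-\Delta_G)h\|^2\le\eta^2\|h\|^2\tr V_G/m$. Hence, for $x\ge1$, outside an event of probability at most $\gamma/(4x^2)$,
\begin{equation}\label{eq:ev2}
\|(\hat\Delta_G-\Delta_G)h\|\le x\delta\|h\|\qquad\text{for all }G\text{ with }\tr V_G\le\frac{\gamma\delta^2m}{4N\eta^2}.
\end{equation}
Under \eqref{eq:ev1}, this covers every admissible $G$. Given blocks 1--4, the $D_i$ have mean $\mu=\hat G\Gamma h$. Thus \eqref{eq:ev1}, \eqref{eq:ev2} and the definition of $\hat{\mathfrak B}_G$ imply
\begin{equation}\label{eq:mu}
\|h-\mu\|=\|\Delta_{\hat G}h\|\le(1+x)\delta\|h\|+\hat{\mathfrak B}_{\hat G}.
\end{equation}
The residual $U+\ip hX$ has fourth moment at most $\eta(1+2R\sqrt\eta)^4$. By the Cauchy--Schwarz inequality, the conditional covariance operator of $D_i$ is therefore at most $c_0V_{\hat G}$. Lemma \ref{ustat} now gives
\begin{equation}\label{eq:ev3}
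\E\big[(\sqrt{T_+}-\|\mu\|)^2\mid\text{blocks 1--4}\big]\le12c_0\|V_{\hat G}\|_{HS}/m .
\end{equation}
So $\|\mu\|\le\sqrt{T_+}+(24c_0\|V_{\hat G}\|_{HS}/(\gamma m))^{1/2}$ outside an event of probability at most $\gamma/2$. Taking $x=1$, we obtain $(1-2\delta)\|h\|\le\sqrt{T_+}+\pen(\hat G)$ with probability at least $1-\gamma$.

(b) The probability of \eqref{eq:ev1} tends to one, and $x$ in \eqref{eq:mu} is arbitrary. Together with \eqref{eq:ev3}, this gives
\[\big|\hat R_\gamma(\tilde\beta)-\|h\|\big|\le O_P(\delta)\|h\|+O_P(1)\pen(\hat G).\]
It remains to find an admissible $G$ with $\pen(G)=O_P(\rho_m/\sqrt\gamma)$. Take the operator of Lemma \ref{first} with $K\asymp m^{1/e(1/2)}$, so that $K^{-s}\asymp\rho_m$. By \eqref{eq:balance}, the quantity $\nu$ of that lemma is $O(K^{1/2-2s})$, which is polynomially small in $m$. The lemma and Markov's inequality give $\hat v_{1,G}/m=O_P(\nu)$ and $\hat v_{2,G}/m=O_P(K^{-2s})$. In particular, $G$ is admissible with probability tending to one. Moreover, $\|\hat\Delta_G-\Delta_G\|_{HS}^2=O_P(\nu)$ by \eqref{eq:hs}. Hence, with probability tending to one,
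\[\|\hat\Delta_Gf\|^2\le O_P(\nu)\|f\|^2+CK^{-2s}\|f\|_s^2\qquad\text{for all }f .\]
Since $\nu=o(\delta^2)$, it follows that $\hat{\mathfrak B}_G=O_P(K^{-s})$.
\end{proof}

\section{Optimal confidence sets}\label{se:conf}

We use Theorem \ref{loss} twice: first to select the regularization parameters, and then to choose between least squares and IV. Split the sample into 14 blocks of size $m=\lfloor n/14\rfloor$.

\begin{description}
\item[Step 1.] Compute $\mathcal G$ from three blocks. For each $G\in\mathcal G$, let $\hat\beta_G$ be the projection onto $\cW$ of the mean of $Y_iGW_i$ over a fourth block. Compute $\hat R_{1/N^2}(\hat\beta_G)$ from five further blocks, and let $\hat\beta_{IV}$ be the $\hat\beta_G$ for which this bound is smallest.
\item[Step 2.] Repeat Step 1 on the same nine blocks, with $X$ in place of $W$ and with $(2R,\eta(1+R\sqrt\eta)^4)$ in place of $(R,\eta)$. Let $\hat\beta_{LS}$ be the projection of the result onto $\cW$.
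\item[Step 3.] Compute $\hat R_{\gamma/2}(\hat\beta_{LS})$ and $\hat R_{\gamma/2}(\hat\beta_{IV})$ from the last five blocks. Let $\hat C_n$ be the smaller of the two closed balls with these centers and radii.
\end{description}

The procedure depends only on $s$, $R$, $\eta$ and $\gamma$. It does not use $p$, $q$, $l$ or $\tau$, and it is the same in the stationary and the general model. Our main result shows that its radius is optimal for all sizes of the endogeneity at once.

\begin{theo}\label{main}
Let $\gamma\in(0,1)$, let $(\varepsilon_n)$ be any sequence in $[0,\infty]$, and put
\[r_n(\varepsilon)=r_n^{LS}+\rho_n+\min(\varepsilon,r_n^{IV}).\]
\begin{enumerate}
\item[(a)] For all $n\ge28$ and $P\in\cQ$, we have $P(\beta\in\hat C_n)\ge1-\gamma$. Uniformly over $\cP_{\varepsilon_n}$,
\[\diam\hat C_n=O_P(r_n(\varepsilon_n)).\]
\item[(b)] For any confidence sets $C_n$ and any $d_n=o(r_n(\varepsilon_n))$,
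\[\inf_{P\in\cP}P(\beta\in C_n)\le\sup_{P\in\cP_{\varepsilon_n}}P(\diam C_n>d_n)+o(1).\]
\end{enumerate}
\end{theo}

\begin{proof}
Part (b) is proved in Appendix \ref{app:lower}. Both balls in Step 3 cover $\beta$ with probability at least $1-\gamma/2$ by Theorem \ref{loss}(a), which gives the coverage statement.

Consider Step 1 under $\cP$, and let $G$ be the operator of Lemma \ref{first} with $K\asymp m^{1/e(1)}$. Then $\nu=O(K^{-2s})$ by \eqref{eq:balance}. Given $G$, the mean of the $Y_iGW_i$ has expectation $\beta-\Delta_G\beta$ and total variance at most $c_0\tr V_G/m$. The lemma therefore gives $\|\hat\beta_G-\beta\|=O_P(K^{-s})=O_P(r_n^{IV})$. With probability at least $1-1/N$, all $N$ bounds in Step 1 are valid. In that case, by Theorem \ref{loss}(b),
\[\|\hat\beta_{IV}-\beta\|\le\hat R_{1/N^2}(\hat\beta_G)=O_P(r_n^{IV}+N\rho_n)=O_P(r_n^{IV}).\]

Now let $P\in\cP_\varepsilon$ with $\varepsilon<\infty$. Then $Y=\ip{\beta+b}X+U'$, where $U'=U-\ip bX$ satisfies $\E[U'X]=0$ and $\E U'^4\le\eta(1+R\sqrt\eta)^4$, and $\|\beta+b\|_s\le2R$. This is an instance of the general model with instrument $X$, with $A=I$ and $l=q=p$. For these values $e(1)=2s+p+1$. The previous paragraph shows that Step 2 estimates $\beta+b$ at the rate $r_n^{LS}$. Since $\beta\in\cW$, the final projection does not increase the distance to $\beta$, so
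\begin{equation}\label{eq:LS}
\|\hat\beta_{LS}-\beta\|\le\|b\|+O_P(r_n^{LS}).
\end{equation}
By Theorem \ref{loss}(b), the smaller radius in Step 3 is $O_P(\min(\varepsilon_n+r_n^{LS},r_n^{IV})+\rho_n)$.
\end{proof}

Under exogeneity, the optimal radius is $r_n^{LS}+\rho_n$. It is of order $n^{-s/\bar e}$, where
\[\bar e=\begin{cases}
2s+p+1,&l-p\le\frac12,\\[2pt]
2s+l+\frac12,&l-p>\frac12\text{ and }\kappa\le2s+p+\frac12,\\[2pt]
s+l+\frac{\kappa-p}2+\frac14,&\kappa>2s+p+\frac12 .
\end{cases}\]
The first and the third case do not overlap, because $\kappa<l$. The third case occurs only without stationarity, for example if $s=1$, $p=q=2$ and $l=12$. It reflects the extra variance caused by many instruments, which is familiar from \cite{Bek94}. Whenever $l>p$, exogeneity allows a polynomially smaller radius than $r_n^{IV}$. The full gain is available only in the first case.

\begin{cor}\label{threshold}
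Let $\gamma\in(0,1)$. Confidence sets with asymptotic coverage at least $1-\gamma$ uniformly over $\cP$, and with diameter $O_P(r_n^{LS})$ uniformly over $\cP_0$, exist if and only if $l-p\le1/2$.

If $l-p>1/2$, consider any test of $H_0$ with uniform asymptotic level $\gamma_0$, and any procedure that reports a set of diameter $O(r_n^{LS})$ when this test accepts. Then the minimal coverage of the procedure over $\cP$ is at most $\gamma_0+o(1)$.
\end{cor}

\begin{proof}
If $l-p\le1/2$, apply Theorem \ref{main}(a) with $\varepsilon_n=0$. Otherwise $r_n^{LS}=o(\rho_n)$, and we apply Theorem \ref{main}(b) with $\varepsilon_n=0$ and $d_n=(r_n^{LS}\rho_n)^{1/2}$.
\end{proof}

The threshold does not depend on the smoothness of $\beta$ or on stationarity. It requires the canonical correlations to decay no faster than $k^{-1/4}$. For $l>p$, it can also be read off the normalization $t_n$ of the statistic in \cite{DBJ}. With $K$ retained frequencies, $t_n^2\asymp K^{2(l-p)+1}$, so the condition is $t_n=O(K)$.

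Strictly below the threshold, the bound $\hat R_\gamma$ loses nothing to first order. If $l-p<1/2$ and $m=\lfloor n/\log n\rfloor$, then $\rho_m=o(r_n^{LS})$. Take any ball with center $\tilde\beta\in\cW$ that is computed from the other $n-5m$ observations, and replace its radius by $\hat R_\gamma(\tilde\beta)$. The new ball is honest on $\cQ$. Under $\cP$, whenever the old ball covers $\beta$, the new radius is at most $1+o_P(1)$ times the old one plus $o_P(r_n^{LS})$.

\section{Pretest estimation and detection of endogeneity}\label{se:pre}

For estimation, it suffices that the bias which escapes detection is small compared with $r_n^{IV}$, rather than with $r_n^{LS}$. This is why no threshold appears in the next result. For a class $\mathcal A$, let
\[\mathcal R_n(\mathcal A)=\inf_{\tilde\beta}\sup_{P\in\mathcal A}\E\|\tilde\beta-\beta\|^2 .\]

\begin{theo}\label{pretest}
Let $d_n=(r_n^{LS}+\rho_n)\log n$. There is a test of $H_0$ which, when it accepts, also returns a nonempty closed convex set $S_n\subset\cW$, such that the following holds for all large $n$. The level of the test on $\cP_0$ is at most $n^{-2}$. Let $\tilde\beta_0,\tilde\beta_1\in\cW$ be any estimators based on the whole sample. Let $\hat\beta$ be the projection of $\tilde\beta_0$ onto $S_n$ if the test accepts, and $\hat\beta=\tilde\beta_1$ otherwise. Then
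\begin{align}
\E\|\hat\beta-\beta\|^2&\le\E\|\tilde\beta_0-\beta\|^2+8R^2n^{-2},&&P\in\cP_0,\label{eq:or0}\\
\E\|\hat\beta-\beta\|^2&\le\E\|\tilde\beta_1-\beta\|^2+36d_n^2+4R^2n^{-2},&&P\in\cQ .\label{eq:or1}
\end{align}
In particular, if $l>p$, there is one estimator $\hat\beta$ with
\[\frac{\sup_{P\in\cP_0}\E\|\hat\beta-\beta\|^2}{\mathcal R_n(\cP_0)}\to1\qquad\text{and}\qquad\frac{\sup_{P\in\cP}\E\|\hat\beta-\beta\|^2}{\mathcal R_n(\cP)}\to1 .\]
\end{theo}

\begin{proof}
We amplify the confidence level by a majority rule, as in \cite{NY83}. Split the sample into $g_n=\lceil20\log n\rceil$ groups of size $\lfloor n/g_n\rfloor$, and compute the ball of Theorem \ref{main} with $\gamma=1/10$ in each group. Call a ball \emph{small} if its radius is at most $d_n$. Accept $H_0$ if some small ball meets more than $g_n/3$ small balls, itself included. In that case let $z$ be the center of the first such ball, and put $S_n=\{f\in\cW:\|f-z\|\le3d_n\}$.

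Let $P\in\cQ$. By Hoeffding's inequality, more than $g_n/3$ balls miss $\beta$ with probability at most $e^{-g_n/10}\le n^{-2}$. Outside this event, acceptance implies that the chosen ball meets a small ball containing $\beta$. Then $\beta\in S_n$ and $\|\hat\beta-\beta\|\le6d_n$. Since the squared error never exceeds $4R^2$, this proves \eqref{eq:or1}.

Let $P\in\cP_0$. The exponents in \eqref{eq:rates} are smaller than $1/2$ in absolute value, so $r_{\lfloor n/g_n\rfloor}(0)=O(\sqrt{g_n}\,r_n(0))=o(d_n)$. For large $n$, each ball is therefore small and covers $\beta$ with probability at least $4/5$. With probability at least $1-n^{-2}$, more than $g_n/3$ balls have both properties, and then the test accepts. So with probability at least $1-2n^{-2}$, the test accepts and $\beta\in S_n$. The projection onto $S_n$ then does not increase the distance to $\beta$, which proves \eqref{eq:or0}.

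Finally, let $\tilde\beta_0$ and $\tilde\beta_1$ attain the two minimax risks up to a factor $1+1/n$. They can be taken in $\cW$. By \eqref{eq:risk} in Appendix \ref{app:lower}, $\mathcal R_n(\cP_0)\ge c(r_n^{LS})^2$ and $\mathcal R_n(\cP)\ge c(r_n^{IV})^2$. If $l>p$, then $d_n=o(r_n^{IV})$, so all remainder terms are negligible.
\end{proof}

The last result identifies $\rho_n$ as the minimax separation rate for testing exogeneity. This includes the range $l-p<1/2$, in which $\rho_n$ is smaller than the estimation error under the null hypothesis.

\begin{theo}\label{test}
Consider testing $\cP_0$ against $\{P\in\cP_R:\|b\|\ge d_n\}$. The smallest possible sum of the maximal errors of the first and second kind tends to zero if $d_n/\rho_n\to\infty$, and to one if $d_n/\rho_n\to0$.
\end{theo}

\begin{proof}
The second statement is proved in Appendix \ref{app:lower}. For the first, let $m=\lfloor n/14\rfloor$ and $K\asymp m^{1/e(1/2)}$. Let $G_1$ be the operator of Lemma \ref{first}, and let $G_0$ be the corresponding operator with the same $K$ and with $X$ as instrument. Compute both from three blocks not used for $\hat\beta_{LS}$. On one further block, form $T$ as in \eqref{eq:T} from
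\[D_i=(Y_i-\ip{\hat\beta_{LS}}{X_i})(G_0X_i-G_1W_i).\]
With $h=\beta-\hat\beta_{LS}$, the conditional mean of $D_i$ is
\[\mu=b-(I-G_0\Gamma_X)(h+b)+(I-G_1\Gamma)h .\]
For both operators, $\nu=O(K^{1/2-2s})=O(K^{-1/2})$. By Lemma \ref{first} and \eqref{eq:LS},
\[\|\mu-b\|\le O_P(K^{-1/4})(\|b\|+r_n^{LS})+O_P(K^{-s}).\]
Since $e(1/2)\ge2s+p+1/2$, we have $r_n^{LS}=O(K^{1/4-s})$. Hence $\|\mu-b\|\le o_P(1)\|b\|+O_P(\rho_n)$. The conditional covariance operator of $D_i$ is at most $2c_0(G_0\Gamma_XG_0^*+G_1\Gamma_WG_1^*)$, whose Hilbert--Schmidt norm is $O_P(m\rho_n^2)$. Lemma \ref{ustat} gives
\[\sqrt{T_+}=(1+o_P(1))\|b\|+O_P(\rho_n)\]
uniformly over $\cP_R$. We reject if $\sqrt{T_+}>d_n/2$.
\end{proof}

\section{Concluding remarks}

In the functional linear model, the value of a test of exogeneity depends on what is done next. For estimating the slope function, a suitable pretest is asymptotically as good as knowing whether the regressor is exogenous, as soon as the two rates differ. For confidence balls, the same holds at the level of rates exactly when the canonical correlations decay no faster than $k^{-1/4}$, and a smaller polynomial gain remains for weaker instruments. For intervals at a point, the least squares length cannot be reached.

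The results concern polynomially decaying spectra, and the confidence sets require the bounds $s$, $R$ and $\eta$. The repeated sample splitting and the constants in $\hat R_\gamma$ were chosen to give finite-sample validity under weak assumptions. They are conservative, and we have not studied the procedure numerically. A bootstrap calibration in the spirit of \cite{DBJ} and the case of exponentially decaying spectra are left open.

\appendix

\section{Auxiliary results for the proof of Theorem \ref{loss}}

Let $Z$ and $Z'$ each be a bounded linear image of $X$ or of $W$. Expanding the norms in orthonormal bases and using the Cauchy--Schwarz inequality, we get from Assumption \ref{ass:mom} that
\begin{equation}\label{eq:four}
\E\big[\|Z\|^2\|Z'\|^2\big]\le\eta\,\E\|Z\|^2\,\E\|Z'\|^2 .
\end{equation}
Writing $Z\otimes Z'$ for the operator $f\mapsto\ip{Z'}fZ$, it follows that
\begin{equation}\label{eq:hs}
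\E\Big\|\frac1m\sum_{i=1}^mZ_i\otimes Z_i'-\E[Z\otimes Z']\Big\|_{HS}^2\le\frac\eta m\,\E\|Z\|^2\,\E\|Z'\|^2 .
\end{equation}
We write $\preceq$ for the order of self-adjoint operators, and recall that $0\preceq S\preceq S'$ implies $\|S\|_{HS}\le\|S'\|_{HS}$.

\begin{lemma}\label{ustat}
Let $D_1,\ldots,D_m$ be i.i.d.\ in $H$ with mean $\mu$ and covariance operator $\Sigma$, and let $T$ be the mean of $\ip{D_i}{D_j}$ over $i\ne j$. Then $\E(\sqrt{T_+}-\|\mu\|)^2\le12\|\Sigma\|_{HS}/m$.
\end{lemma}

\begin{proof}
Write $T=\|\mu\|^2+T_1+T_2$, where $T_1=\frac2m\sum_i\ip{D_i-\mu}\mu$ and $T_2$ is the mean of $\ip{D_i-\mu}{D_j-\mu}$ over $i\ne j$. With $v=\|\Sigma\|_{HS}/m$, we have $\E T_1^2\le4v\|\mu\|^2$ and $\E T_2^2=2\|\Sigma\|_{HS}^2/(m(m-1))\le4v^2$. Moreover,
\[\big|\sqrt{T_+}-\|\mu\|\big|\le|T_1|/\|\mu\|+|T_2|^{1/2},\]
where the first term is absent if $\mu=0$. Minkowski's inequality gives the bound $(2+\sqrt2)^2v\le12v$.
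\end{proof}

For a cut-off $K$, put
\[\chi=1+\frac{K^{\kappa+l-p}}m,\qquad\nu=\frac{K^{l+1}\chi}m .\]
By definition, $e(u)\ge2s+l+u$ and $2e(u)\ge2s+2l+u+\kappa-p$. Hence
\begin{equation}\label{eq:balance}
K\asymp m^{1/e(u)}\quad\text{implies}\quad K^{l+u}\chi/m=O(K^{-2s}).
\end{equation}

\begin{lemma}\label{first}
Let $K=K_m$ be a point of the grid such that $\nu\to0$, and let $\alpha$ be the grid point in $(K^{-l}/2,K^{-l}]$, which exists for large $m$. Let $G$ be given by \eqref{eq:G}, with $\Pi_KW$ in place of $W$ in the stationary model. Then, uniformly over $\cP$,
\[\|V_G\|_{HS}=O_P(K^{l+1/2}\chi),\qquad\tr V_G=O_P(m\nu).\]
Moreover, there are $\vartheta_m=O_P(\sqrt\nu)$ such that, with probability tending to one,
\[\|\Delta_Gh\|\le\vartheta_m\|h\|+CK^{-s}\|h\|_s\qquad\text{for all }h .\]
\end{lemma}

\begin{proof}
In the stationary model, $\Pi_K$ commutes with $\Gamma_W$ and $\Gamma$ because $K$ is odd. Replacing $W$ by $\Pi_KW$ then replaces $A$ by $\Pi_KA\Pi_K$ and $\Lambda$ by $\Pi_K\Lambda\Pi_K$. We make this replacement without changing the notation. It is harmless, because the lower bound on $\Lambda$ is used only on $H_K$.

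Put
\[L=\sum_{k\le K}\omega_k^{l/2}\phi_k\otimes\phi_k,\qquad x=K^{-(l-p)/2}LX,\qquad w=(\Gamma_W+\alpha)^{-1/2}W .\]
By Assumption \ref{ass:link}(ii), $\tau^{-1}\Pi_K\preceq L\Lambda L\preceq\tau\Pi_K$ and $\E[x\otimes x]\preceq\tau\Pi_K$. In particular, $\E\|LX\|^2\le\tau K^{l-p+1}$. Further, $\E[w\otimes w]\preceq I$ and $\E\|w\|^2\le J:=CK^\kappa$, where we take $C\ge1$. In the general model, this follows from $\sum_j\min(1,\tau j^{-q}/\alpha)\le C\alpha^{-1/q}$. In the stationary model, it follows from $w\in H_K$. Note that $J\ge K$, and that $J/m$ and $K^2/m$ are $O(\nu)$. We write $E_j=\Gamma^{(j)}-\Gamma$.

\emph{Step 1: the operator $B$.} We use the small-ball method \cite{KM15}. By symmetrization and contraction,
\[\E\sup_{\|g\|\le1}\Big|\frac1m\sum_i|\ip g{w_i}|-\E|\ip gw|\Big|\le4\sqrt{J/m}\to0,\]
where the sum is over block 1. Suppose that the supremum is at most $(8\eta)^{-1/2}$, and let $\ip{(\Gamma_W+\alpha)f}f=1$. Then either $\alpha\|f\|^2\ge1/2$ or $\E\ip fW^2\ge1/2$. In the second case, H\"older's inequality gives $\E|\ip fW|\ge(2\eta)^{-1/2}$. The empirical mean of $|\ip f{W_i}|$ is then at least $(8\eta)^{-1/2}$, so that $\ip{\Gamma_W^{(1)}f}f\ge1/(8\eta)$. In both cases we conclude that
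\begin{equation}\label{eq:small}
\Gamma_W+\alpha\preceq8\eta B^{-1}.
\end{equation}
Next apply \eqref{eq:hs} to the vector $\Pi_KA^*W$, standardized to have identity covariance on $H_K$. Since $K^2/m\to0$, with probability tending to one,
\begin{equation}\label{eq:upper}
\ip{\Gamma_W^{(1)}Ah}{Ah}\le2\ip{\Lambda h}h\qquad\text{for all }h\in H_K .
\end{equation}
From now on we condition on block 1 and assume \eqref{eq:small} and \eqref{eq:upper}. Inequality \eqref{eq:small} gives $B\Gamma_WB\preceq CB\preceq C^2(\Gamma_W+\alpha)^{-1}$. Since $\Gamma^*(\Gamma_W+\alpha)^{-1}\Gamma\preceq\Lambda$, we get
\begin{equation}\label{eq:B}
\Gamma^*B\Gamma\preceq C\Lambda,\qquad\Gamma^*B\Gamma_WB\Gamma\preceq C\Lambda .
\end{equation}
For $h\in H_K$, we have $\alpha\|Ah\|^2\le\tau^2\|h\|_{-l/2}^2\le\tau^3\ip{\Lambda h}h$. By the Cauchy--Schwarz inequality and \eqref{eq:upper},
\[\ip{\Lambda h}h^2=\ip{\Gamma h}{Ah}^2\le\ip{B\Gamma h}{\Gamma h}\ip{B^{-1}Ah}{Ah}\le(2+\tau^3)\ip{B\Gamma h}{\Gamma h}\ip{\Lambda h}h .\]
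Consequently,
\begin{equation}\label{eq:low}
L\Gamma^*B\Gamma L\succeq c\,\Pi_K .
\end{equation}

\emph{Step 2: the covariance of the estimated instrument.} Let $Q=LF\Gamma_WF^*L$. From $LF=L\Gamma^*B+LE_2^*B$ and Step 1,
\[Q\preceq C\Pi_K+CK^{l-p}\,\Xi\,\Xi^*,\qquad\Xi=\frac1m\sum_i\Xi_i,\qquad\Xi_i=x_i\otimes w_i-\E[x\otimes w],\]
with the sum over block 2. In the expansion of $\E\tr(\Xi\Xi^*\Xi\Xi^*)$, every term in which an index occurs exactly once vanishes. For the crossed pairing, $\E\tr[(\Xi_1\Xi_2^*)^2]\le\E\|\Xi_1\Xi_2^*\|_{HS}^2=\|\E\,\Xi_1^*\Xi_1\|_{HS}^2$. Therefore
\[\E\|\Xi\Xi^*\|_{HS}^2\le\frac{\E\|\Xi_1\|_{HS}^4}{m^3}+\frac{\|\E\,\Xi_1\Xi_1^*\|_{HS}^2+2\|\E\,\Xi_1^*\Xi_1\|_{HS}^2}{m^2}.\]
By \eqref{eq:four},
\begin{align*}
\E\,\Xi_1\Xi_1^*&\preceq\E[\|w\|^2x\otimes x]\preceq CJ\,\Pi_K,\\
\E\,\Xi_1^*\Xi_1&\preceq\E[\|x\|^2w\otimes w]\preceq CK\,\E[w\otimes w].
\end{align*}
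Assumption \ref{ass:link}(iv) and Minkowski's inequality give $\E\|x\|^8\le CK^4$ and $\E\|w\|^8\le CJ^4$, so $\E\|\Xi_1\|_{HS}^4\le CK^2J^2$. Hence
\[\E\|\Xi\Xi^*\|_{HS}^2\le C\Big(\frac{K^2J^2}{m^3}+\frac{KJ^2}{m^2}+\frac{K^2J}{m^2}\Big)\le\frac{CKJ^2}{m^2}.\]
As $Q$ has rank at most $K$, we obtain
\begin{equation}\label{eq:Q}
\|Q\|_{HS}=O_P(\sqrt K\chi),\qquad\tr Q=O_P(K\chi).
\end{equation}

\emph{Step 3: the inversion.} Decompose
\[LF\Gamma^{(3)}L=L\Gamma^*B\Gamma L+LE_2^*B\Gamma L+LFE_3L .\]
By \eqref{eq:hs} and \eqref{eq:B}, the squared Hilbert--Schmidt norm of the second term is $O_P(K^{l-p+2}/m)$. By \eqref{eq:hs}, applied conditionally on $F$, and \eqref{eq:Q}, that of the third term is $O_P(K^{l-p+2}\chi/m)$. Both are $O_P(\nu)$ because $p>1$. In view of \eqref{eq:low}, with probability tending to one, $LF\Gamma^{(3)}L$ has an inverse on $H_K$ of norm at most $C$. On this event,
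\[G=\Psi LF,\qquad\Psi=L(LF\Gamma^{(3)}L)^{-1},\qquad\|\Psi\|\le CK^{l/2}.\]
Thus $V_G=\Psi Q\Psi^*$, and \eqref{eq:Q} gives the two assertions on $V_G$.

\emph{Step 4: the bias.} Let $h_1=\Pi_Kh$ and $h_2=h-h_1$. Since $G\Gamma^{(3)}h_1=h_1$,
\[\Delta_Gh=\Psi LFE_3h_1-\Psi LE_2^*B\Gamma h_2+h_2-\Psi L\Gamma^*B\Gamma h_2 .\]
By \eqref{eq:hs} and \eqref{eq:Q}, $K^l\|LFE_3\|_{HS}^2=O_P(\nu)$. By \eqref{eq:hs}, \eqref{eq:B} and $\sum_{k>K}\ip{\Lambda\phi_k}{\phi_k}\le CK^{1-l}$,
\[K^l\|LE_2^*B\Gamma(I-\Pi_K)\|_{HS}^2=O_P(K^{l-p+2}/m)=O_P(\nu).\]
So the first two terms together have norm at most $\vartheta_m\|h\|$, with $\vartheta_m=O_P(\sqrt\nu)$ not depending on $h$. For the last two terms, $\|h_2\|\le K^{-s}\|h\|_s$, and \eqref{eq:B} gives
\[\|L\Gamma^*B\Gamma h_2\|^2\le\|L\Gamma^*B\Gamma L\|\,\ip{\Gamma^*B\Gamma h_2}{h_2}\le CK^{-l-2s}\|h\|_s^2 .\qedhere\]
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

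For an integer $K$, let $\mathcal I=\{K+1,\ldots,2K\}$, and let $0<t\le3^{-s-p/2}\min(1/2,R)$. For $\theta$ in the cube $\Theta=\{\pm tK^{-s-(p+1)/2}\}^{\mathcal I}$, put $\beta_\theta=\sum_{k\in\mathcal I}\omega_k^{p/2}\theta_k\phi_k$. Since $K<\omega_k\le3K$ on $\mathcal I$,
\[|\theta|^2=t^2K^{-2s-p},\qquad\beta_\theta\in\cW,\qquad tK^{-s}\le\|\beta_\theta\|\le3^{p/2}tK^{-s}.\]
Let $\xi_0,\xi_1,\ldots$ and $\zeta_1,\zeta_2,\ldots$ be independent standard normal variables. Put $a_k=\omega_k^{-(l-p)/2}$, $a=K^{-(l-p)/2}$ and
\begin{equation}\label{eq:design}
X=\sum_{k\ge1}\omega_k^{-p/2}\xi_k\phi_k,\qquad W=\sum_{k\ge1}\omega_k^{-l/2}(a_k\xi_k+\zeta_k)\phi_k .
\end{equation}
This pair is stationary on the circle. The operators $A$ and $\Lambda$ are diagonal, with entries $(1+a_k^2)^{-1}$ and $\omega_k^{-l}(1+a_k^2)^{-1}$, so Assumption \ref{ass:link} holds. We use three families of laws. In each of them $\beta=\beta_\theta$, that is, $U=Y-\theta^\top\xi_{\mathcal I}$.

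\begin{description}
\item[Family 0.] The design is \eqref{eq:design}, and $Y=\theta^\top\xi_{\mathcal I}+\xi_0$.
\item[Family 1.] The design is \eqref{eq:design}, and
\[Y=\sum_{k\in\mathcal I}a_k\theta_k\zeta_k+\Big(1-\sum_{k\in\mathcal I}a_k^2\theta_k^2\Big)^{1/2}\xi_0 .\]
\item[Family 2.] This family is used only in the general model with $\kappa>1$. Let $J=\lceil K^\kappa\rceil$, and let $M$ be a $J\times K$ matrix with independent $\mathcal N(0,a^2/J)$ entries, drawn once for the whole sample. Keep $X$ as in \eqref{eq:design} and let $Y=\xi_0$. Replace the coordinates of $W$ with index in $\mathcal I$ by the $J$ coordinates of
\[K^{-l/2}\big(M(\xi_{\mathcal I}+\theta Y)+\zeta'\big),\]
where $\zeta'$ is an independent standard normal vector, and shift the later coordinates accordingly.
\end{description}

Given $M$, all these laws are Gaussian, with $\E[UW]=0$ and $\E U^2\le2$. So they belong to $\cQ$. Family 0 is exogenous. In Families 1 and 2, $\E[YX]=0$ and hence $b=-\beta_\theta$. In every family, the value $\theta=0$ gives an exogenous law with $\beta=0$.

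We check Assumption \ref{ass:link} for Family 2. The singular values of a standard Gaussian $J\times K$ matrix lie within $\sqrt K+x$ of $\sqrt J$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{DS01}. As $J/K\to\infty$ for $K\to\infty$, all singular values of $M$ lie in $[a/2,2a]$ with probability tending to one. On this event, the new coordinates have covariance $K^{-l}\Omega$, where $\Omega=I+M(I+\theta\theta^\top)M^\top$ satisfies $I\preceq\Omega\preceq9I$. For $h$ in the span of $(\phi_k)_{k\in\mathcal I}$ and $v=(\omega_k^{-p/2}\ip h{\phi_k})_{k\in\mathcal I}$,
\[Ah=K^{l/2}\Omega^{-1}Mv,\qquad\ip{\Lambda h}h=v^\top M^\top\Omega^{-1}Mv .\]
Hence $\|Ah\|\le2\|h\|$, and $\ip{\Lambda h}h/\|h\|_{-l/2}^2$ lies between $1/36$ and $4\cdot3^{l-p}$. The other coordinates are independent of this block and behave as in \eqref{eq:design}. The number of eigenvalues of $\Gamma_W$ above $x$ is at most
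\[(2/x)^{1/q}+J\,1\{x<9K^{-l}\}\le3(9/x)^{1/q},\]
so the $j$-th eigenvalue is at most $3^{q+2}j^{-q}$. Thus Assumption \ref{ass:link} holds.

Let $P_\theta$ be the law of the sample, with $M$ integrated out in Family 2. By the above, $P_\theta$ differs in total variation by $o(1)$, uniformly in $\theta$, from a mixture of sample laws from $\cP$ with slope $\beta_\theta$ and the stated value of $b$. We absorb this error in the $o(1)$ terms below. Let $\bar P$ be the average of $P_\theta$ over $\Theta$. The next lemma uses the second moment method for mixtures, see \cite{IS03}.

\begin{lemma}\label{info}
Let $u\in\{1/2,1\}$ and $K=\lceil n^{1/e(u)}\rceil$. Use Family 2 if $\kappa>2s+p+u$, and Family 1 otherwise.
\begin{enumerate}
\item[(a)] $\KL(P_\theta,P_0)\le4t^2K^u$ for all $\theta\in\Theta$. The same bound with $u=1$ holds for Family 0 if $K=\lceil n^{1/(2s+p+1)}\rceil$.
\item[(b)] If $u=1/2$, the total variation distance between $\bar P$ and $P_0$ is at most $Ct+o(1)$.
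\end{enumerate}
\end{lemma}

\begin{proof}
The choice of $K$ gives
\begin{equation}\label{eq:K}
na^2\le K^{2s+p+u}\ \text{ in Family 1},\qquad n^2a^4/J\le K^{2s+p+u}\ \text{ in Family 2}.
\end{equation}

(a) In Family 0, the divergence is $n|\theta|^2/2\le t^2K/2$. In Family 1, it is $-\frac n2\log(1-\sum_ka_k^2\theta_k^2)\le na^2|\theta|^2\le t^2K^u$.

In Family 2, condition on the $X_i$, the $Y_i$ and the unchanged coordinates of the $W_i$. Their joint law does not depend on $\theta$. Let $\mathbf X$ be the $n\times K$ matrix of the observed $\xi_{\mathcal I}$, let $y$ be the vector of responses, and put $g=a^2/J$. After multiplication by $K^{l/2}$, the $J$ new coordinates give $J$ independent vectors in $\mathbb R^n$ with law $\mathcal N(0,\Sigma_\theta)$, where
\[\Sigma_\theta=I+g(\mathbf X+y\theta^\top)(\mathbf X+y\theta^\top)^\top .\]
With $\mathbf Z=(\mathbf X,y)$ and $z_\theta=(\theta,|\theta|^2/2)\in\mathbb R^{K+1}$,
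\begin{equation}\label{eq:diff}
\Sigma_\theta-\Sigma_0=g\big(\mathbf Zz_\theta y^\top+yz_\theta^\top\mathbf Z^\top\big).
\end{equation}
The sum of the two Kullback--Leibler divergences between $\mathcal N(0,\Sigma_\theta)$ and $\mathcal N(0,\Sigma_0)$ is $\frac12\tr[\Sigma_0^{-1}(\Sigma_\theta-\Sigma_0)\Sigma_\theta^{-1}(\Sigma_\theta-\Sigma_0)]$. This is at most $\frac12\|\Sigma_\theta-\Sigma_0\|_{HS}^2$, because both matrices dominate $I$. Therefore
\[\KL(P_\theta,P_0)\le2Jg^2\,\E\big[|\mathbf Zz_\theta|^2|y|^2\big]=2Jg^2\Big(n^2|\theta|^2+\frac{n(n+2)}4|\theta|^4\Big)\le\frac{4n^2a^4|\theta|^2}J,\]
and \eqref{eq:K} gives the claim.

(b) We first bring both families into the same form: $J'$ independent Gaussian vectors with covariance $I+D(z_\theta)$, where $D$ is linear. In Family 1, these are the $J'=n$ copies of $(\zeta_{\mathcal I},Y)$. Here we put $z_\theta=(\theta,0)$, and $\|D(z)\|_{HS}^2\le2a^2|z|^2$. In Family 2, we condition as in (a) and multiply the $J'=J$ vectors by $\Sigma_0^{-1/2}$. The event $\|\mathbf Z\|^2\le4n$ has probability tending to one, and on it \eqref{eq:diff} gives $\|D(z)\|_{HS}\le8gn|z|$. By \eqref{eq:K}, in both cases
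\begin{equation}\label{eq:D}
J'\|D(z)\|_{HS}^2\le CK^{2s+p+1/2}|z|^2\qquad\text{and}\qquad K/J'\to0 .
\end{equation}

Write $z_\theta=tK^{-s-(p+1)/2}\sigma$. The first $K$ entries of $\sigma$ are signs, and the last entry is a number in $[0,1]$ that does not depend on $\theta$. Let $D_1=D(z_\theta)$ and $D_2=D(z_{\theta'})$. By \eqref{eq:D}, $\|D_j\|_{HS}^2\le C\sqrt K/J'\to0$. Gaussian integration shows that the product of the two likelihood ratios has null expectation $\det(I-D_1D_2)^{-J'/2}$. The power series of the logarithm gives $-\log\det(I-S)\le\tr S+\|S\|_{HS}^2$ for $\|S\|_{HS}\le1/2$. So for large $n$ this expectation is at most
\[\exp\Big(\frac{J'}2\tr(D_1D_2)+\frac{CK}{J'}\Big)=\exp\big(\sigma^\top\mathbf N\sigma'+o(1)\big),\]
where the matrix $\mathbf N$ does not depend on $\theta,\theta'$, and $\|\mathbf N\|\le Ct^2/\sqrt K$ by \eqref{eq:D}. In particular, $|\mathbf N\sigma'|\le Ct^2$. Averaging over the signs in $\sigma$ and using $\cosh x\le e^{x^2/2}$ yields the bound
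\[\exp\big(|\mathbf N\sigma'|^2/2+|\mathbf N\sigma'|+o(1)\big)\le\exp(Ct^2+o(1)).\]
Hence the $\chi^2$-divergence of the mixture from the null law is at most $Ct^2+o(1)$, and the total variation distance is at most its square root. In Family 2, we finally integrate over the conditioning variables.
\end{proof}

The following version of Fano's inequality applies to all three families.

\begin{lemma}\label{fano}
For every random set $C_n$,
\[\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta\big(\beta_\theta\in C_n,\ \diam C_n\le tK^{-s}\big)\le\frac8K\Big(\max_{\theta\in\Theta}\KL(P_\theta,P_0)+\log2\Big).\]
\end{lemma}

\begin{proof}
If $\theta$ and $\theta'$ differ in more than $K/4$ coordinates, then $\|\beta_\theta-\beta_{\theta'}\|>tK^{-s}$. By Hoeffding's inequality, a set of diameter at most $tK^{-s}$ therefore contains at most a fraction $e^{-K/8}$ of the $\beta_\theta$. Let $\theta$ be uniform on $\Theta$. Let $\pi_1$ and $\pi_0$ be the probabilities of the event in the lemma when the data are drawn from $P_\theta$ and from $P_0$, respectively. Then $\pi_0\le e^{-K/8}$, and the data processing inequality gives $\pi_1K/8-\log2\le\max_\theta\KL(P_\theta,P_0)$.
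\end{proof}

Apply the two lemmas with $u=1$ and a small fixed $t$ to the ball of radius $tK^{-s}/2$ around an arbitrary estimator. This ball misses $\beta_\theta$ with average probability at least $1-32t^2-o(1)$. Hence, for large $n$,
\begin{equation}\label{eq:risk}
\mathcal R_n(\cP_0)\ge c\,(r_n^{LS})^2,\qquad\mathcal R_n(\cP)\ge c\,(r_n^{IV})^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\pi_n$ and $\psi_n$ be the infimum and the supremum in the assertion. By passing to subsequences, we may assume that one fixed summand of $r_n(\varepsilon_n)$ is the largest for all $n$. Fix $t$. In each of the three cases below, the diameter bound in Lemma \ref{fano} is of the order of that summand, so it exceeds $d_n$ for large $n$. We use
\[\pi_n\le\bar P(\diam C_n>d_n)+\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta(\beta_\theta\in C_n,\ \diam C_n\le d_n)+o(1).\]

If $r_n^{LS}$ is the largest summand, take Family 0. All its laws belong to $\cP_0\subset\cP_{\varepsilon_n}$, so Lemmas \ref{info}(a) and \ref{fano} give $\pi_n\le\psi_n+32t^2+o(1)$.

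If $\min(\varepsilon_n,r_n^{IV})$ is the largest summand, take $u=1$ in Lemma \ref{info} and replace $t$ by $t\min(1,\varepsilon_nK^s)$. Then $\|b\|=\|\beta_\theta\|\le\varepsilon_n$, so the laws belong to $\cP_{\varepsilon_n}$. Again $\pi_n\le\psi_n+32t^2+o(1)$.

If $\rho_n$ is the largest summand, take $u=1/2$. The average in the display is $O(K^{-1/2})$ by Lemmas \ref{info}(a) and \ref{fano}. By Lemma \ref{info}(b),
\[\bar P(\diam C_n>d_n)\le P_0(\diam C_n>d_n)+Ct+o(1)\le\psi_n+Ct+o(1).\]

In all cases, $\limsup_n(\pi_n-\psi_n)\le Ct$. Letting $t\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{test}]
Take $u=1/2$ in Lemma \ref{info} and fix $t$. For large $n$, we have $\|b\|\ge tK^{-s}\ge d_n$ for all $\theta\in\Theta$. Up to $o(1)$, $P_0$ is thus a mixture of null laws and $\bar P$ is a mixture of alternatives. The sum of the two errors of any test is at least $1-Ct-o(1)$, and $t$ can be taken arbitrarily small.
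\end{proof}

\begin{proof}[Proof of Proposition \ref{point}]
Take Family 1 with $K=\lceil n^{1/(2s+l)}\rceil$. Under $\theta=0$, the law of an observation does not depend on $n$. Choose the signs in $\theta$ such that $\theta_k\phi_k(x)\ge0$. Since $|\phi_{2j}(x)|+|\phi_{2j+1}(x)|\ge\sqrt2$, we have $\beta_\theta(x)\ge ctK^{1/2-s}>d_n$ for large $n$. As in Lemma \ref{info}(a), $\KL(P_\theta,P_0)\le na^2|\theta|^2\le t^2$. By Pinsker's inequality, $I_n$ contains both $0$ and $\beta_\theta(x)$ with $P_0$-probability at least $1-2\gamma-t$. Let $t\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK95} Angrist, J.~D. and Krueger, A.~B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 225--235.

\bibitem{AKS23} Armstrong, T.~B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

\bibitem{Bab20} Babii, A. (2020). Honest confidence sets in nonparametric IV regression and other ill-posed models. \emph{Econometric Theory} 36, 658--706.

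\bibitem{Bek94} Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem{BH07} Blundell, R. and Horowitz, J.~L. (2007). A non-parametric test of exogeneity. \emph{Rev. Econom. Stud.} 74, 1035--1058.

\bibitem{BC24} Breunig, C. and Chen, X. (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. \emph{Econometrica} 92. arXiv:2006.09587.

\bibitem{BN13} Bull, A.~D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields} 156, 889--919.

\bibitem{CL06} Cai, T.~T. and Low, M.~G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34, 202--228.

\bibitem{CJ10} Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101, 395--408.

\bibitem{DS01} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 317--366. North-Holland.

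\bibitem{DBJ} Dorn, M., Birke, M. and Jentsch, C. (2026). Testing exogeneity in the functional linear regression model. \emph{Statist. Sinica} 36, 1--30. arXiv:2208.06842.

\bibitem{FV15} Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. \emph{J. Econometrics} 186, 465--476.

\bibitem{Gug10} Guggenberger, P. (2010). The impact of a Hausman pretest on the asymptotic size of a hypothesis test. \emph{Econometric Theory} 26, 369--382.

\bibitem{Hau78} Hausman, J.~A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

\bibitem{Aux26} \emph{Honest confidence balls with auxiliary data} (2026). Preprint, arXiv:2612.13856.

\bibitem{IS03} Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem{Joh16} Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.

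\bibitem{JS13} Johannes, J. and Schenk, R. (2013). On rate optimal local estimation in functional linear regression. \emph{Electron. J. Stat.} 7, 191--216.

\bibitem{KM15} Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.

\bibitem{LBD26} Lin, Z., Bickel, P.~J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

\bibitem{Low97} Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

\bibitem{NY83} Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem{RV06} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.

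\bibitem{Seo26} Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

\bibitem{SS21} Seong, D. and Seo, W.-K. (2021). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.

\bibitem{SY26} Song, X. and Yuan, J. (2026). Testing exogeneity in nonparametric instrumental variable models. arXiv:2611.01806.

\end{thebibliography}

\end{document}
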